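# The Price of Imitating the Wiener Oracle on Convex Classes of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Red-TOWER method corrects a linear regularized estimate so as to imitate the ideal Wiener filter (the oracle). General bounds for imitating this oracle lose a factor of order $\log N$. We study the loss in maximal risk on an arbitrary convex class of signals, in Gaussian white noise of known level $\varepsilon$. If the oracle risk is $O(\varepsilon^{4s/(2s+1)})$ at all noise levels, with $s>1/2$, a suitably tuned Red-TOWER attains this rate with no logarithm, after a reordering of the basis that depends only on the class. Shift-invariant classes need no reordering, and one data-driven estimator serves them all. The restriction $s>1/2$ is necessary. Without a rate assumption, the worst loss over convex classes is $(2+o(1))\sqrt{2\log N}$, and Red-TOWER with class-dependent weights achieves it. On convex orthosymmetric classes we also find the sharp asymptotic worst-case ratio of its risk to the minimax risk. Neither rules based on polylogarithmic neighborhoods nor estimators of polynomial description length improve that ratio.

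**Index Terms**—Convergence rate, convex classes, denoising, minimax risk, oracle, regularization, TOWER, unconditional bases, wavelets.

## I. INTRODUCTION

A standard benchmark for a denoising method is the oracle that knows the size of every wavelet coefficient and damps the noisy coefficient accordingly. Donoho and Johnstone [1] showed that thresholding imitates such an oracle within a factor of order $\log N$, and that this order is unavoidable over all signals. Donoho [2] showed that thresholding in an unconditional basis is nearly minimax. These results are the source of the familiar rate $(\log N/N)^{2s/(2s+1)}$, where the oracle has $N^{-2s/(2s+1)}$.

The logarithm has been removed for classes with special structure. Linear rules are minimax within a factor 1.25 on quadratically convex orthosymmetric classes [3]. On Besov bodies, where linear rules can have the wrong rate, level-dependent nonlinear rules are optimal [4]–[7]. For symmetric norm balls, a fast near-optimal estimator was recently given in [8]. For a general convex class, the minimax risk is described by an entropy equation [9]. That description does not relate it to the oracle or to any shrinking rule.

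Amato and Jin [10] analyzed the Red-TOWER method, in which a linear regularized predictor is corrected by iterating the formula of the oracle. They obtained the optimal rate on Sobolev classes, where the predictor already has that rate. In their experiments, however, the correction improved the predictor greatly and brought it close to neighbor thresholding [11]. This raises two questions. How close to the oracle can a corrected linear predictor come? How much more can other methods gain?

We answer both in terms of maximal risk on convex classes.

1. If the oracle has a rate corresponding to a smoothness $s>1/2$, Red-TOWER attains it with no logarithm, in a suitable ordering of the basis (Theorem 1). For norm balls with an unconditional basis, this removes the logarithm from the theorem of [2] whenever $s>1/2$ (Corollary 1).
2. On every convex class, a suitable linear predictor makes the loss against the oracle at most $(2+o(1))\sqrt{2\log N}$. If the class is also orthosymmetric, the loss against the minimax risk is at most $(\gamma+o(1))\sqrt{2\log N}$, where $\gamma\in[2,2.5]$ is defined in (3) (Theorem 2).
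3. The threshold $1/2$ and both constants are sharp. The constant $\gamma$ cannot be improved by local rules, nor by estimators with a short description, even when they are designed for the class (Proposition 1 and Theorem 3).

The geometric fact behind the first result is that a convex set of sparse vectors has nearly all its large coordinates in one common small set. This is the principle of the factorization theorems of Nikishin [12] and Maurey [13], and of Stein's theorem [14] in the invariant case. Lemma 2 adapts Nikishin's argument. To our knowledge, its consequences for estimation are new. The sharp constants require a different argument, based on an inequality for the oracle risk of a sum of independent variables (Lemma 5).

Section II fixes the notation. Section III contains the upper bounds and Section IV the lower bounds. Conclusions are in Section V, and two proofs are given in the Appendix.

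## II. BACKGROUND AND NOTATIONS

After an orthogonal transform of $N=2^J\ge2$ noisy samples, the data are
$$Y_k=F_k+\varepsilon z_k,\qquad 0\le k<N, \tag{1}$$
where the $z_k$ are independent standard normal variables and $\varepsilon$ is known. In the normalization of [10], $\varepsilon=\sigma/\sqrt N$. The levels are $I_j=\{k:2^j\le k<2^{j+1}\}$, $0\le j<J$. We put $a_k=2^j$ on $I_j$ and $a_0=1$. The letter $C$ denotes constants that depend only on their subscripts.

For a nonempty class $K\subset\mathbb R^N$, the maximal risk and the minimax risk are
$$\mathcal R(\hat F,K)=\sup_{F\in K}E\|\hat F-F\|^2,\qquad \mathcal R(K)=\inf_{\hat F}\mathcal R(\hat F,K).$$
We call $K$ *orthosymmetric* if it is closed under sign changes of the coordinates. We call it *shift invariant* if, for each $j$, the set $\{(F_k)_{k\in I_j}:F\in K\}$ is closed under cyclic shifts. This holds for the periodic wavelet transform of any set of signals that is closed under circular translations.

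The oracle multiplies $Y_k$ by $F_k^2/(F_k^2+\varepsilon^2)$. Its maximal risk $W(K)$ is given by
$$W(K)=\varepsilon^2D(\varepsilon),\qquad D(b)=\sup_{F\in K}\sum_k w(F_k/b),\qquad w(x)=\frac{x^2}{1+x^2}. \tag{2}$$
Thus $D(b)$ is the effective number of coefficients at noise level $b$.

Let $\rho(\tau)$ be the minimax risk for a normal mean in $[-\tau,\tau]$ with unit noise. We use the following facts [3], [15].

- The bounds $0.8\,w(\tau)\le\rho(\tau)\le w(\tau)$ hold.
- The minimax rule is the posterior mean for a prior on $[-\tau,\tau]$.
- With unit noise, the minimax risk of the rectangle $\prod_k[-\tau_k,\tau_k]$ is $\sum_k\rho(\tau_k)$.

The function $\rho$ is nondecreasing. The function $\rho(\tau)/\tau^2$ is nonincreasing, since it is the minimax risk on $[-1,1]$ at noise level $1/\tau$. Hence $\rho$ is continuous, and we can define
$$\gamma=\min_{\tau>0}\frac{\tau}{\rho(\tau)}\in[2,2.5]. \tag{3}$$
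A convex orthosymmetric class contains the rectangle $\prod_k[-|F_k|,|F_k|]$ for each of its elements $F$. For such a class,
$$\mathcal R(K)\ge\varepsilon^2\sup_{F\in K}\sum_k\rho(|F_k|/\varepsilon)\ge0.8\,W(K). \tag{4}$$

We now recall the method of [10]. The predictor is $R_k=Y_k/(1+\mu_k)$, with weights $\mu_k\in[0,\infty]$. For $|y|>2\varepsilon$, the nonzero fixed points of the oracle map $x\mapsto x^2y/(x^2+\varepsilon^2)$ are
$$Q^\pm(y)=\frac y2\Big(1\pm\sqrt{1-4\varepsilon^2/y^2}\Big).$$
The Red-TOWER estimate is $T^\mu_k=Q^+(Y_k)$ if $|Y_k|>2\varepsilon$ and $|R_k|>|Q^-(Y_k)|$, and $T^\mu_k=0$ otherwise.

Write $|Y_k|=\varepsilon(u+1/u)$ with $u>1$. Then $|Q^+|=\varepsilon u$ and $|Q^-|=\varepsilon/u$, so the condition on $R_k$ reads $u^2>\mu_k$. Therefore
$$T_k^\mu=Q^+(Y_k)\,\mathbf 1\{|Y_k|>\varepsilon t_k\},\qquad t_k=\begin{cases}2,&\mu_k\le1,\\ \mu_k^{1/2}+\mu_k^{-1/2},&\mu_k>1.\end{cases} \tag{5}$$
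Every value $t_k\in[2,\infty]$ can be obtained in this way. The weights used in [10] are
$$\mu_k=\lambda a_k^{2p}. \tag{6}$$

To choose $p$ and $\lambda$ from the data, we split the observation by adding and subtracting noise, as in [16].

**Algorithm 1**

**Input:** The coefficients $Y$ and the noise level $\varepsilon$.

**Step 1)** Draw an independent standard normal vector $z'$. Put $U=Y+\varepsilon z'$ and $V=Y-\varepsilon z'$.

**Step 2)** For $p\in\{1,1/2,\dots,1/J\}$ and $\lambda=2^{-2pi}$, $0\le i\le J$, apply (5) and (6) to $U$ with noise level $\sqrt2\,\varepsilon$.

**Step 3)** Return the candidate $\hat T$ nearest to $V$.

## III. CONVERGENCE ON CONVEX CLASSES

We begin with a single coefficient. Let $r(t,x)$ be the risk of (5) with $\varepsilon=1$, threshold $t$, and mean $x$.

**Lemma 1:** For $2\le t<\infty$ and all $x$, we have $r(t,x)\le(t+1)^2$ and
$$r(t,x)\le\min\{x^2,(t+1)^2\}+Cw(x)+4te^{-t^2/2}. \tag{7}$$

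*Proof:* The estimate differs from $y=x+z$ by at most $t$, which gives the first bound. When $|y|>t$, the difference is at most 1. Hence $r(t,x)\le x^2+E(|z|+1)^2\le x^2+4$. This proves (7) for $|x|\ge1$, where $w(x)\ge1/2$.

For $|x|<1$, we have $r(t,x)\le x^2+Eh(x+z)$, where $h(y)=4y^2\mathbf 1\{|y|>t\}$. Since $h$ is even and $\cosh(xz)\le1+x^2\cosh z$,
$$Eh(x+z)=e^{-x^2/2}E[h(z)\cosh(xz)]\le Eh(z)+Cx^2.$$
Finally, $Eh(z)\le 8(t+1/t)e^{-t^2/2}/\sqrt{2\pi}\le4te^{-t^2/2}$ and $x^2\le2w(x)$. ∎

The next two lemmas use convexity.

**Lemma 2:** Let $K$ be convex and $b,\nu>0$. Suppose that no $F\in K$ has more than $\nu$ coordinates of modulus at least $b$. Then there is a set $S$ with $|S|\le4\nu$ such that
$$\#\{k\notin S:|F_k|\ge x\}\le8\nu b/x\qquad\text{for all }F\in K,\ x\ge b.$$

*Proof:* Every element of $K'=\operatorname{conv}(K\cup-K)$ has the form $cF-(1-c)F'$, with $F,F'\in K$ and $c\in[0,1]$. It therefore has at most $2\nu$ coordinates of modulus at least $b$.

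Call a set $A$ *exceptional* if there are $F\in K$ and $c\in(0,1]$ such that $c|F_k|\ge b$ on $A$ and $|A|>8\nu c$. Take a maximal family of disjoint exceptional sets $A_i$, with associated $F^i$ and $c_i$.

Consider a subfamily with $\sum c_i\le1$. For independent uniform signs, $\sum\pm c_iF^i$ belongs to $K'$. If $k\in A_i$, changing the $i$th sign changes coordinate $k$ by at least $2b$. That coordinate thus has modulus at least $b$ with probability at least $1/2$. It follows that
$$\sum|A_i|\le4\nu,\qquad\text{and hence}\qquad\sum c_i<1/2 .$$

In particular, each $c_i$ is less than $1/2$. Adding the sets one at a time, we see that the whole family has $\sum c_i<1/2$. So $S=\bigcup A_i$ satisfies $|S|\le4\nu$. By maximality, $\{k\notin S:|F_k|\ge x\}$ is not exceptional, and the choice $c=b/x$ gives the assertion. ∎

**Lemma 3:** For every convex $K$, there is a numbering of the coordinates with the following property. Whenever $D(b)\le2^{j-4}$,
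$$\sum_{k\in I_j}\min\{F_k^2,x^2\}\le2^{j+2}bx\qquad\text{for all }F\in K,\ x>0. \tag{8}$$
If $K$ is shift invariant, the original numbering has this property.

*Proof:* It suffices to prove
$$\#\{k\in I_j:|F_k|\ge u\}\le2^{j+1}b/u\qquad(u>0), \tag{9}$$
since (8) follows on integrating against $2u\,du$ over $(0,x)$. If $D(b)\le2^{j-4}$, Lemma 2 applies with $\nu=2^{j-3}$. It gives a set $S$ with $|S|\le2^{j-1}$ and
$$\beta_j(S):=\sup_{F\in K,\,u>0}u\,\min\big\{2^j,\ \#\{k\notin S:|F_k|\ge u\}\big\}\le2^jb .$$

For each $j$, let $S_j$ minimize $\beta_j$ among the sets of size at most $2^{j-1}$. This choice depends only on $K$. List first the elements of $S_0$, then the new elements of $S_1$, and so on, and finally the remaining coordinates. Since $|S_0\cup\dots\cup S_j|<2^j$, the new level $I_j$ is disjoint from $S_j$. This gives (9).

If $K$ is shift invariant, keep the original numbering. Inequality (9) is trivial for $u<b$. For $u\ge b$, each cyclic shift of $(F_k)_{k\in I_j}$ has at most $2^jb/u$ entries of modulus at least $u$ outside $S$. Each entry falls outside $S$ for at least half of the shifts. Averaging over the shifts gives (9). ∎

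We also need a standard selection bound.

**Lemma 4:** Let $V\sim N(F,\kappa^2I)$ be independent of the random vectors $g_1,\dots,g_P$, and let $\hat g$ be one of them nearest to $V$. For every $i$,
$$(E\|\hat g-F\|^2)^{1/2}\le(E\|g_i-F\|^2)^{1/2}+2\kappa\sqrt{2\log P+2}.$$

*Proof:* Condition on the candidates, and put $x=\|\hat g-F\|$ and $y=\|g_i-F\|$. Then
$$x^2-y^2\le2\langle V-F,\hat g-g_i\rangle\le2\kappa Z(x+y),$$
where $Z$ is the maximum of zero and at most $P$ standard normal variables. Thus $x\le y+2\kappa Z$. Since $\Pr(Z^2>u)\le Pe^{-u/2}$, we have $EZ^2\le2\log P+2$. Minkowski's inequality completes the proof. ∎

**Theorem 1:** Let $K$ be convex, with coordinates numbered as in Lemma 3. Let $s>1/2$ and $q=2/(2s+1)$. Suppose that, for some real $n\ge1$,
$$D(b)\le n\,(\varepsilon/b)^q\qquad\text{for }0<b\le\varepsilon. \tag{10}$$

i) If the weights are (6), with $0<p<s-1/2$ and $\lambda=n^{-2p}$, then
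$$\mathcal R(T^\mu,K)\le C_{s,p}\,n\varepsilon^2 .$$

ii) The estimate of Algorithm 1 satisfies
$$\mathcal R(\hat T,K)\le C_s\,n\varepsilon^2+C\varepsilon^2\log(J+1).$$

In particular, suppose that the oracle risk is at most $B^qb^{2-q}$ at every noise level $b$, and that $B\ge\varepsilon$. Then (10) holds with
$$n\varepsilon^2=B^{2/(2s+1)}(\sigma^2/N)^{2s/(2s+1)}.$$

*Proof:* i) For level $j$, put $u=2^j/n$, so that $\mu_k=u^{2p}$ on $I_j$. The levels with $u<16$, together with $k=0$, contain at most $32n$ coefficients. Their thresholds are at most $2\cdot16^p$. By Lemma 1, they contribute at most $C_pn\varepsilon^2$.

For a level with $u\ge16$, we have $u^p\le t_k\le2u^p$. Put $b=\varepsilon(16/u)^{1/q}\le\varepsilon$. By (10), $D(b)\le nu/16=2^{j-4}$. We apply (8) with $x=3u^p\varepsilon$ and use $1/q=s+1/2$ to obtain
$$\sum_{k\in I_j}\min\{F_k^2,\varepsilon^2(t_k+1)^2\}\le12\cdot16^{1/q}\,n\varepsilon^2\,u^{\,p-s+1/2}.$$
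The last term of (7) contributes at most $8n\varepsilon^2u^{1+p}\exp(-u^{2p}/2)$ on this level. Since $u$ doubles from one level to the next and $0<p<s-1/2$, both bounds sum to at most $C_{s,p}n\varepsilon^2$. The middle term of (7) contributes at most $C\varepsilon^2D(\varepsilon)\le Cn\varepsilon^2$ in total.

ii) Let $p$ be the largest unit fraction strictly below $s-1/2$, and let $i$ be the least integer with $2^i\ge n$. Because $D$ is nonincreasing, (10) remains true with $(n,\varepsilon)$ replaced by $(2^i,\sqrt2\,\varepsilon)$. If $1/p\le J$ and $i\le J$, part i) gives a candidate with risk at most $C_sn\varepsilon^2$.

Otherwise $N\le C_sn$. A candidate with $i=J$ has all thresholds equal to 2, so its risk is at most $18N\varepsilon^2\le C_sn\varepsilon^2$. In both cases $U$ and $V$ are independent, and Lemma 4 applies with $P=J(J+1)$ and $\kappa=\sqrt2\,\varepsilon$. ∎

Once Lemma 3 is available, the summation in part i) is of the kind used for Besov bodies in [5]. The point is that convexity alone supplies the required structure. Algorithm 1 in the original numbering uses no information about $K$. It therefore attains the bound simultaneously on all shift-invariant convex classes satisfying (10) for some $s>1/2$. These include the Besov bodies with smoothness $s$ and integrability index 1, on which every linear estimator has a polynomially slower rate [4].

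**Corollary 1:** Let $K$ be convex and orthosymmetric, and let $0<q<1$.

i) If $D(\varepsilon)\ge1$ and $D(b)\le A\,D(\varepsilon)(\varepsilon/b)^q$ for $0<b\le\varepsilon$, then
$$0.8\,W(K)\le\mathcal R(K)\le\inf_\mu\mathcal R(T^\mu,K)\le C_qA\,W(K).$$

ii) Put $A_q=\sup_{F\in K,\,x>0}x^q\,\#\{k:|F_k|\ge x\}$. Then
$$0.4\,A_q\le\sup_{\varepsilon>0}\varepsilon^{q-2}\,\mathcal R(K)\le C_qA_q .$$

*Proof:* Part i) follows from (4) and Theorem 1. The lower bound in ii) follows from (4), since $w(x)\ge1/2$ for $|x|\ge1$. For the upper bound, note that
$$\sum_kw(F_k/b)=\int_0^\infty w'(x)\,\#\{k:|F_k|\ge bx\}\,dx\le C_qA_qb^{-q}.$$
If $n=C_qA_q\varepsilon^{-q}\ge1$, apply Theorem 1. Otherwise use the zero estimator, whose risk is at most $A_q^{2/q}\sum_{k\ge1}k^{-2/q}\le C_qA_q\varepsilon^{2-q}$. ∎

Thus, for $q<1$, the weak $\ell_q$ radius of such a class controls its minimax rate with no logarithm and no condition on the tails of the coefficients.

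We now drop the rate assumption. Put
$$\Lambda=\frac{N}{\max\{1,D(\varepsilon)\}}\in[1,N].$$
When $D(\varepsilon)\ge1$, this is the factor by which the oracle reduces the risk $N\varepsilon^2$ of the raw data.

**Theorem 2:** Let $K$ be convex.

i) There are weights $\mu$, depending on $K$ and $\varepsilon$, such that
$$\mathcal R(T^\mu,K)\le\Big(2\sqrt{2\log\Lambda}+C(1+\log\Lambda)^{1/3}\Big)W(K).$$

ii) If $K$ is also orthosymmetric, there are such weights with
$$\mathcal R(T^\mu,K)\le\Big(\gamma\sqrt{2\log\Lambda}+C(1+\log\Lambda)^{1/3}\Big)\mathcal R(K).$$

The proof is in Appendix A and rests on the next two lemmas. Write $v(x)=\min\{x^2,1\}$.

**Lemma 5:** Let $\xi_1,\dots,\xi_M$ be independent and identically distributed real variables. Suppose either that $\psi=w$, or that $\psi=v$ and $\xi_i\ge0$. With $G=M\,E\psi(\xi_1)$,
$$H:=E\psi(\xi_1+\dots+\xi_M)\ge\frac{G}{1+8G}.$$

*Proof:* In the second case,
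$$v\Big(\sum\xi_i\Big)\ge\min\Big\{1,\sum v(\xi_i)\Big\}\ge1-\prod(1-v(\xi_i)).$$
Hence $H\ge1-e^{-G}\ge G/(1+G)$.

In the first case, we use
$$\int_0^\infty(1-\cos tx)e^{-t}dt=w(x),\qquad\int_0^\infty t^2(1-\cos tx)e^{-t}dt=\frac{12x^2+6x^4+2x^6}{(1+x^2)^3}\le12w(x). \tag{11}$$
Let $\varphi$ be the characteristic function of $\xi_1$. Since $(1+x^2)(1-\cos tx)\le(t^2/2+2)x^2$, we have
$$\operatorname{Re}\varphi(t)^M\ge c(t):=1-(2+t^2/2)H .$$
We claim that
$$1-\operatorname{Re}\varphi(t)^M\ge M\,c(t)\,(1-\operatorname{Re}\varphi(t)). \tag{12}$$

This is trivial where $c(t)\le0$. The set where $c(t)>0$ is empty or an interval around zero. On it, write $\varphi=\varrho e^{i\omega}$ with $0<\varrho\le1$, $\omega$ continuous, and $\omega(0)=0$. Since $\cos M\omega>0$ on the whole interval, we have $|M\omega|<\pi/2$ there. Convexity of $1-\cos$ on $[-\pi/2,\pi/2]$ gives $1-\cos M\omega\ge M(1-\cos\omega)$. Also, $1-\varrho^M\ge M\varrho^M(1-\varrho)$. Hence
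$$1-\operatorname{Re}\varphi^M=(1-\varrho^M)+\varrho^M(1-\cos M\omega)\ge M\varrho^M(1-\varrho\cos\omega).$$
Since $\varrho^M\ge c(t)$, this proves (12).

Integrating (12) against $e^{-t}dt$ and using (11), we get $H\ge G-8HG$, which is the assertion. ∎

**Lemma 6:** Let $K$ be convex. Suppose either that $\psi=w$, or that $\psi=v$ and $K$ is orthosymmetric. Let $b>0$ and $\Delta=\sup_{F\in K}\sum_k\psi(F_k/b)$. For every integer $M\ge1$ and every $0<\delta\le1/2$, there is a set $S$ with
$$|S|\le\frac{5\Delta}{\delta^2},\qquad\sup_{F\in K}\sum_{k\notin S}\psi\Big(\frac{F_k}{Mb}\Big)\le(1+18\delta)\frac{\Delta}{M}.$$

*Proof:* Put $g_k(F)=M\psi(F_k/(Mb))$. A point of the convex hull of $g(K)$ has the form $G=Eg(F)$, for a random $F$ taking finitely many values in $K$. When $\psi=v$, we may take the coordinates of $F$ nonnegative.

The average of $M$ independent copies of $F$ lies in $K$. Applying Lemma 5 to each coordinate gives $\sum_kG_k/(1+8G_k)\le\Delta$. Therefore
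$$\min_{u\in[0,1]^N}\sum_k\big(\delta u_k+(1-u_k)G_k\big)=\sum_k\min\{G_k,\delta\}\le(1+8\delta)\Delta .$$
This extends by continuity to the closed convex hull of $g(K)$, which is compact. By the minimax theorem, there is one $u\in[0,1]^N$ such that
$$\sum_k\big(\delta u_k+(1-u_k)g_k(F)\big)\le(1+8\delta)\Delta\qquad\text{for all }F\in K.$$
Take $S=\{k:u_k>\delta\}$. Then $\delta^2|S|\le5\Delta$, and
$$\sum_{k\notin S}g_k(F)\le\frac{1+8\delta}{1-\delta}\,\Delta\le(1+18\delta)\Delta .\qquad∎$$

Theorems 1 i) and 2 i) use only the marginal laws of the $z_k$. They remain true for arbitrarily correlated standard normal errors.

## IV. COMPARISON WITH OTHER METHODS

We compare Red-TOWER with other methods by means of lower bounds. Throughout this section, $\varepsilon=1$.

Write $N=m\ell$ with $m$ and $\ell$ powers of two, and divide the coordinates into $m$ groups of size $\ell$. A word $x\in\{1,\dots,\ell\}^m$ selects one coordinate in each group. Let $\mathbf 1_x$ be the indicator vector of this selection, and put
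$$\alpha=\sqrt{2\log\ell}-(\log\ell)^{1/4}.$$
Terms $o(1)$ refer to $\ell\to\infty$ and are uniform in $m$. The following lemma is classical [15].

**Lemma 7:** For every estimator, the risk at $F=\alpha\mathbf 1_x$, averaged over all words $x$, is at least $(1-o(1))m\alpha^2$.

*Proof:* The groups are independent, so it suffices to consider one, with true position 1. The posterior probability $\pi_1$ of that position is at most $\exp\{\alpha(\alpha+z_1-\max_{i\ne1}z_i)\}$. The maximum differs from $\sqrt{2\log\ell}$ by a quantity tending to zero in probability. Hence $\pi_1\to0$ in probability. The posterior mean has squared error at least $\alpha^2(1-\pi_1)^2$. ∎

The known behavior of $\ell_q$ balls [17] now shows that two of our bounds are best possible.

**Proposition 1:** For $1\le q<2$, let $K_q=\{F:\sum_k|F_k|^q\le m\alpha^q\}$. This class is convex, orthosymmetric, and shift invariant.

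i) It satisfies (10) with $n=m\alpha^q$, and $\mathcal R(K_q)\ge(1-o(1))(2\log\ell)^{1-q/2}\,n$.

ii) For $q=1$, we have $\Lambda\le2\ell$ for large $\ell$, and $\mathcal R(K_1)\ge(2-o(1))\sqrt{2\log\ell}\;W(K_1)$.

*Proof:* The class contains every $\alpha\mathbf 1_x$, so Lemma 7 applies, and $D(1)\ge m/2$ once $\alpha\ge1$. For i), use $w(x)\le|x|^q$. For ii), use $w(x)\le|x|/2$, which gives $W(K_1)\le m\alpha/2$. ∎

Thus no estimator satisfies the bound of Theorem 1 for $0<s\le1/2$. Together with Theorem 2 i), part ii) says that the $\ell_1$ ball is asymptotically the worst of all convex sets for imitating the oracle.

The comparison with the minimax risk requires another construction, because thresholding is asymptotically minimax on sparse $\ell_1$ balls [17]. Call an estimator *$d$-local* if each output coordinate is a function of a fixed set of at most $d$ input coordinates. With known variance, neighbor thresholding [11], block thresholding, and their TOWER corrections are local with $d=O(\log N)$.

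**Theorem 3:** For every $0<\delta<1$, there is $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and suppose that $h:=m/(\log\ell)^4\ge2\log N$. Let $\mathcal E$ be any list of at most $\exp(e^h)$ estimators. Then there is a convex orthosymmetric class $K$ with $\Lambda\le2\ell$ such that
$$\mathcal R(\hat F,K)\ge(\gamma-\delta)\sqrt{2\log\ell}\;\mathcal R(K) \tag{13}$$
for every $\hat F\in\mathcal E$, and for every $d$-local $\hat F$ with $d+1\le h/\log N$.

The proof is in Appendix B. The list may consist of all estimators described by at most $e^h$ bits in a fixed language. The description must include whatever the estimator stores about $K$. For the list, the class is obtained by a counting argument and is not explicit.

Two regimes are of interest.

- If $m=2^{\lfloor\sqrt J\rfloor}$, then $\log\ell\sim\log N$ and $h$ exceeds every power of $\log N$. The worst-case ratio to the minimax risk is therefore exactly $(\gamma+o(1))\sqrt{2\log N}$ for the best Red-TOWER. Rules with polylogarithmic neighborhoods and estimators of polynomial description length cannot lower it.
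- If $\ell$ is large and fixed, then $h$ is proportional to $N$. Inequality (13) then covers neighborhoods of size $cN/\log N$ and descriptions of length $e^{cN}$, for some $c>0$ depending on $\ell$.

## V. CONCLUSIONS

On a convex class, the loss in imitating the Wiener oracle is at most $(2+o(1))\sqrt{2\log N}$, and this is sharp. If the oracle has a rate corresponding to a smoothness above $1/2$, that rate is attained with no logarithm. In both cases a diagonal linear predictor followed by the TOWER correction suffices.

On convex orthosymmetric classes, no method improves on the best Red-TOWER by more than $(\gamma+o(1))\sqrt{2\log N}$ in maximal risk. Local or briefly described methods may do better on particular classes, but they have no better worst-case guarantee.

We have assumed a known noise level and have not analyzed generalized cross validation. We have also not bounded the cost of finding the weights of Theorem 2, or the ordering of Lemma 3 for a class that is not shift invariant.

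## APPENDIX A
## PROOF OF THEOREM 2

By scaling, take $\varepsilon=1$, and write $D=D(1)=W(K)$.

If $D\le1/2$, every coordinate of every $F\in K$ has modulus at most 1, so $\|F\|^2\le2D$. The weights $\mu_k=\infty$ give the zero estimator. This proves i), and ii) follows from (4).

Suppose now that $D>1/2$, so that $N/\Lambda\le2D$. Put $t=2+\sqrt{2\log\Lambda}$. Then
$$te^{-t^2/2}=\Lambda^{-1}te^{2-2t}\le\Lambda^{-1}.$$
Given a set $S$, choose weights that produce the threshold 2 on $S$ and the threshold $t$ elsewhere. Lemma 1 gives
$$\mathcal R(T^\mu,K)\le9|S|+CD+\sup_{F\in K}\sum_{k\notin S}\min\{F_k^2,(t+1)^2\}. \tag{14}$$

For i), take $S$ from Lemma 6 with $\psi=w$, $b=1$, $M=\lceil t+1\rceil$, and $\delta=M^{-1/3}/2$. Then $|S|\le20M^{2/3}D$. Since $\min\{x^2,M^2\}\le2M^2w(x/M)$, the last term of (14) is at most $2M(1+9M^{-1/3})D$. The total is at most $(2M+CM^{2/3})D$, and $M\le\sqrt{2\log\Lambda}+4$. This proves i).

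For ii), fix a point $b$ at which the minimum in (3) is attained. The two monotonicity properties of $\rho$ give $\rho(|x|)\ge\rho(b)\,v(x/b)$. By (4),
$$\Delta:=\sup_{F\in K}\sum_kv(F_k/b)\le\frac{\mathcal R(K)}{\rho(b)},\qquad D\le1.25\,\mathcal R(K).$$
Take $S$ from Lemma 6 with $\psi=v$, $M=\lceil(t+1)/b\rceil$, and $\delta=M^{-1/3}/2$. Then $|S|\le CM^{2/3}\mathcal R(K)$. The last term of (14) is at most
$$M^2b^2\,(1+9M^{-1/3})\,\frac{\Delta}{M}\le(1+9M^{-1/3})\,\gamma\,Mb\;\mathcal R(K).$$
Since $Mb\le\sqrt{2\log\Lambda}+3+b$, the assertion follows. ∎

## APPENDIX B
## PROOF OF THEOREM 3

Put $\eta=\delta/6$, and take $\ell$ so large that the bound of Lemma 7 is at least $(1-\eta)m\alpha^2$. We first construct a small set of words on which all the competing estimators fail. We then show that the class generated by these words has a small minimax risk.

*Local estimators.* Let $d=\lfloor h/\log N\rfloor-1$. We use the polynomial construction of [18]. Evaluate a uniformly random polynomial of degree at most $d$, over the field with $N$ elements, at $m$ distinct points. Apply to each value a fixed $m$-to-one map onto $\{1,\dots,\ell\}$.

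Any $d+1$ letters of the resulting word are independent and uniform. The word takes values in a set $X_1$ of size at most $N^{d+1}\le e^h$. The loss of a $d$-local estimator in one coordinate involves at most $d+1$ groups, so its expectation is the same as for a uniform word. Every such estimator therefore has risk at least $(1-\eta)m\alpha^2$ at some $\alpha\mathbf 1_x$ with $x\in X_1$.

*Estimators in the list.* Project each estimator onto the Euclidean ball of radius $\alpha\sqrt m$. At every $\alpha\mathbf 1_x$, this does not increase the loss and makes it at most $4m\alpha^2$. By Lemma 7, the risk then exceeds $(1-2\eta)m\alpha^2$ for a fraction at least $\eta/4$ of all words.

Draw $P_0=\lfloor4e^h/\eta\rfloor+1$ independent uniform words. The probability that they miss this fraction for some estimator in the list is at most $\exp(e^h-\eta P_0/4)<1$. Hence there is a set $X_2$ of at most $P_0$ words that meets it for every $\hat F\in\mathcal E$.

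*The class.* Let $X=X_1\cup X_2$. Let $K$ be the convex hull of the vectors $\alpha\mathbf 1_x$, $x\in X$, and all their sign changes. Then $D(1)\ge m/2$, so $\Lambda\le2\ell$. Every estimator in the statement satisfies
$$\mathcal R(\hat F,K)\ge(1-2\eta)\,m\alpha^2. \tag{15}$$
Put $L=\lceil\alpha^6\rceil$. Since $|X|\le(2+4/\eta)e^h$, $h\ge1$, and $L=O((\log\ell)^3)$, we have for large $\ell$
$$L\log|X|\le m. \tag{16}$$

*Approximation by rectangles.* We use Maurey's sampling argument [19]. Let $\mathcal T$ be the set of vectors $\tau=(\alpha/L)\sum_{i=1}^L\mathbf 1_{x_i}$ with $x_i\in X$. By (16), $\log|\mathcal T|\le m$. Each $\tau\in\mathcal T$ satisfies $0\le\tau_k\le\alpha$ and $\sum_k\tau_k=m\alpha$.

Given $F\in K$, there is a random word $x\in X$ such that $|F_k|\le\alpha\pi_k$ for all $k$, where $\pi=E\mathbf 1_x$. If $\tau$ is formed from $L$ independent copies of $x$, then $E\|\tau-\alpha\pi\|^2\le\alpha^2m/L$. Choose $\tau\in\mathcal T$ for which this bound holds without the expectation. Let $F'$ be the projection of $F$ onto $\prod_k[-\tau_k,\tau_k]$. Then
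$$\|F-F'\|\le\sqrt m/\alpha^2. \tag{17}$$

*The minimax risk.* Put $\beta=\alpha^{-1/2}$. With an independent standard normal vector $z'$, form
$$U=Y+\sqrt\beta\,z',\qquad V=Y-z'/\sqrt\beta .$$
These vectors are independent, with mean $F$ and coordinate variances $1+\beta$ and $1+1/\beta$.

For $\tau\in\mathcal T$, let $g_\tau(U)$ be the coordinatewise minimax estimator for the rectangle of $\tau$ at variance $1+\beta$. By (3), its risk on that rectangle is at most
$$\sum_k(1+\beta)\,\rho\Big(\frac{\tau_k}{\sqrt{1+\beta}}\Big)\le\frac{\sqrt{1+\beta}\;m\alpha}{\gamma}.$$
Each coordinate of $g_\tau$ is a posterior mean. Its derivative is the posterior variance divided by $1+\beta$, and so lies in $[0,\alpha^2]$. By (17), passing from $F'$ to $F$ increases the square root of the risk by at most $(1+\alpha^2)\|F-F'\|\le2\sqrt m$.

Now select the candidate $g_\tau(U)$ nearest to $V$. Averaging the result over $z'$ removes the randomization without increasing the risk. Lemma 4 gives
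$$\sqrt{\mathcal R(K)}\le(1+\beta)^{1/4}\sqrt{\frac{m\alpha}{\gamma}}+2\sqrt m+2\sqrt{(1+\sqrt\alpha)(2m+2)}=(1+o(1))\sqrt{\frac{m\alpha}{\gamma}} .$$
Together with (15), this yields
$$\frac{\mathcal R(\hat F,K)}{\mathcal R(K)}\ge(1-2\eta-o(1))\,\gamma\alpha .$$
Since $2\eta\gamma\le5\delta/6$ and $\alpha\sim\sqrt{2\log\ell}$, inequality (13) holds for all large $\ell$. ∎
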